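\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Over-the-Air Aggregation with Local Channel Knowledge:\\ Large Networks Keep Half of the Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning is attractive when each device needs to know only its own channel and the server needs only the path losses. Existing analyses of this setting concern particular transmitters and leave open what the best protocol can do. We study the capacity for computing sums over a Rayleigh fading uplink with heterogeneous path losses and a per-round energy budget, allowing arbitrary codes and unlimited feedback between rounds. For $N$ devices with signal-to-noise ratio $\rho$ and any fixed fading-block length, we prove that the capacity is $\frac12\log\rho+\frac12\log^+(\rho/N)$, up to doubly logarithmic terms. The capacity therefore does not vanish as the network grows, but a large network has exactly half of the degrees of freedom available with global channel knowledge. For unequal ratios $N\le\rho_1\le\dots\le\rho_N$, the capacity is $\min_k\log(\rho_k/\sqrt k)$ to the same accuracy, so the bottleneck need not be the weakest device. A second converse shows that a constant fraction is lost uniformly in the block length, even if all channels are disclosed after each round. The first converse also bounds the convergence speed of every learning protocol in this model.
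\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices keep their data and rely on a parameter server (PS) to find
\begin{equation}
\bw^*=\arg\min_{\bw\in\mathbb R^d}\frac1N\sum_{m\in[N]}f_m(\bw),\tag{P}\label{P}
\end{equation}
where $f_m$ is known only to device $m$. The usual solvers for \eqref{P} use the uplink for a single operation: adding one vector from each device. OTA computation lets the multiple access channel (MAC) perform this addition. With fixed channel gains, lattice codes compute sums at nearly the capacity of the weakest link, whatever the number of devices \cite{NG07,NG11}.

Fading changes the picture, because in a large network some device is almost always in a deep fade. Aligning all devices to the instantaneously weakest one \cite{Yang} wastes most of the available power. Alternatives include truncated channel inversion \cite{Zhu,Amiri} and jointly optimized power control \cite{Cao}. Ul Abrar and Michelusi \cite{AM24,AM25} considered unequal path losses with light requirements on channel state information (CSI): a device knows its own current channel, and the PS knows only the channel statistics. They optimized a bias--variance trade-off over linear pre-scalers. Mobile networks are treated in \cite{Xiang}. These works bound the error of given schemes. They do not determine how much of the loss is due to the scheme and how much to the missing CSI.

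On the information-theoretic side, Jeon and Jung \cite{JJ} obtained computation rates that do not vanish with $N$, by scheduling devices according to all current channels. Compute-and-forward with CSI at the receiver is studied in \cite{ZEZ}. For local CSI, we know of no converse beyond the cut-set bound, and of no scheme whose rate stays positive as $N\to\infty$ under a per-round energy budget.

This paper supplies both, in the channel model of \cite{AM24}. The converse holds for all interactive protocols. It rests on a conflict between two needs: the signal of each device must be rich enough to identify its data, while the fades turn rich signals into noise in the sum. The proof uses the Fourier approach to anti-concentration of Esseen and Hal\'asz \cite{Esseen,Halasz}, in the inverse form familiar from Littlewood--Offord theory \cite{TV}. Davoodi and Jafar \cite{DJ} proved a loss of degrees of freedom of a different kind, caused by imprecise CSI; here local CSI is perfect. We match the converse with two schemes that use no feedback. The bounds meet, up to lower-order terms, for all homogeneous networks and two broad families of heterogeneous ones.

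\textit{Notation}: Logarithms are natural, $\log^+=\max\{\log,0\}$, and $[N]=\{1,\dots,N\}$. We write $H$ for entropy, $\mathsf h$ for differential entropy, and $\preceq$ for the semidefinite order. For an integer $x$, $\|x\|_q$ is its distance to the nearest multiple of $q$. All constants hidden in $O(\cdot)$ are absolute.

\section{System Model and Over-the-Air Aggregation}
\subsection{Transmission over a fading MAC}
Each round consists of $d$ complex channel uses. In round $t$, device $m$ sends $\bx_{m,t}\in\mathbb C^d$ with $\|\bx_{m,t}\|^2\le dE_s$. The PS receives $\sum_m h_{m,t}\bx_{m,t}$ plus $\mathcal{CN}(\mathbf 0,N_0\mathbf I)$ noise. The coefficients $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ are independent across devices and rounds. The average signal-to-noise ratio (SNR) of device $m$ is $\rho_m=\Lambda_mE_s/N_0$, and we assume $1\le\rho_1\le\dots\le\rho_N$.

We identify $\mathbb C^d$ with $\mathbb R^n$, where $n=2d$, and put $\bv_{m,t}=h_{m,t}\bx_{m,t}/\sqrt{N_0/2}$. The channel becomes
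\begin{equation}
\by_t=\sum_{m\in[N]}\bv_{m,t}+\bz_t,\qquad \|\bv_{m,t}\|^2\le n\rho_m\xi_{m,t},\label{chan}
\end{equation}
where $\bz_t\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and the $\xi_{m,t}=|h_{m,t}|^2/\Lambda_m$ are standard exponential variables. A device that knows $h_{m,t}$ can produce any $\bv_{m,t}$ obeying this constraint.

\subsection{Protocols and aggregation capacity}
Device $m$ holds data $u_m$. In a \emph{protocol}, $\bx_{m,t}$ is an arbitrary function of $u_m$, the device's own channels $h_{m,1},\dots,h_{m,t}$, and all earlier outputs $\by_1,\dots,\by_{t-1}$. After $T$ rounds the PS returns a function of $\by^T=(\by_1,\dots,\by_T)$. This covers pilots, retransmissions, analog and digital transmission, and any downlink message between rounds. The converses also cover randomized protocols, since the random seed can be fixed.

Let the $u_m$ be independent and uniform on a finite abelian group $\mathbb G$ of the designer's choice. The \emph{aggregation capacity} $C$ is the supremum of the rates $\log|\mathbb G|/(dT)$ at which the PS can recover $s=\sum_m u_m$ with error probability tending to zero as $T\to\infty$. Every device is counted exactly once, so the aggregate has no bias.

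\section{Capacity Analysis and Transmitter Design}
\subsection{Main capacity results}
Define $\Delta=\log\big(2d\log(3N\rho_1)\big)$ and
\[
\overline C=\min_{k\in[N]}\max\Big\{\log\frac{\rho_k}{\sqrt k},\ \frac12\log\rho_k\Big\},\qquad
\underline C=\max\Big\{\min_{k\in[N]}\log\frac{\rho_k}{\sqrt k},\ \frac12\log\rho_1\Big\}.
\]

\begin{theorem}\label{main}
For all $N$, $d$ and path losses,
\[
\underline C-O(\Delta)\le C\le\overline C+O(\Delta).
\]
Moreover, $C\ge\frac12\log\rho_1-4.1$ for every $N$ and $d$.
\end{theorem}
The lower bounds are proved in Section~\ref{design} and the upper bound in Appendix~\ref{appA}.

\begin{corollary}\label{tight}
(i) If $N\le\rho_1$, then $C=\min_k\log(\rho_k/\sqrt k)\pm O(\Delta)$ for every path-loss profile.\\
(ii) If $\rho_{\lceil N/4\rceil}\le K\rho_1$, then for every $N$,
\[
C=\underbrace{\log\rho_1}_{\text{weakest link}}-\underbrace{\tfrac12\log\min\{N,\rho_1\}}_{\text{price of local CSI}}\pm O(\Delta+\log K).
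\]
\end{corollary}
\begin{proof}
In case (i), $k\le\rho_k$ for all $k$, so $\overline C=\min_k\log(\rho_k/\sqrt k)\le\underline C$. In case (ii), take $k=\lceil N/4\rceil$ in $\overline C$ and use $\rho_k/\sqrt k\ge\rho_1/\sqrt N$ in $\underline C$.
\end{proof}

By (i), $k$ devices at SNR $\rho$ are as harmful as one device at SNR $\rho/\sqrt k$. Case (ii) includes homogeneous networks. With high probability it also includes large networks placed uniformly in a disc around the PS, with $K$ depending only on the path-loss exponent.

The term $\Delta$ contains $\log d$. The upper bound in Theorem~\ref{main} is thus informative only when $N$ and the SNR exceed a fixed power of $d$. The next bound has a weaker coefficient, but it does not depend on $d$ and it allows much more CSI.

\begin{theorem}\label{robust}
Let $C'\ge C$ be the capacity when all channel coefficients of a round are disclosed to the PS and to all devices at the end of that round. For all $d$ and all $k\in[N]$,
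\[
C'\le\log\rho_k-\tfrac16\log\min\{k,\rho_k\}+O\big(\log\log(16\rho_k)\big).
\]
\end{theorem}
The proof is in Appendix~\ref{appC}. We next state the consequence of Theorem~\ref{main} for the optimality error used in \cite{AM24}, proved in Appendix~\ref{appB}.

\begin{corollary}\label{FL}
Let $f_m(\bw)=\frac12\|\bw-\boldsymbol\theta_m\|^2$, with $\boldsymbol\theta_m$ independent and uniform on $[0,1]^d$. The output $\bw_T$ of any $T$-round protocol satisfies
\[
\sqrt{\E\|\bw_T-\bw^*\|^2}\ge\frac1N\sqrt{\frac d{2\pi e}}\;e^{-T(\overline C+O(\Delta))}.
\]
For every $N$ and $R<\frac12\log\rho_1-4.1$, there are protocols with $\|\bw_T-\bw^*\|\le e^{-TR}$ with probability tending to one as $T\to\infty$.
\end{corollary}
The lower bound applies to any class of learning problems containing these objectives. For these objectives, in a large network as in Corollary~\ref{tight}(ii), both exponents equal $\frac12\log\rho_1$ to leading order.

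\subsection{Transmitter designs}\label{design}
Both designs make every $\bv_{m,t}$ an integer vector. The noise is then removed by a common linear code, as in \cite{KM,NG07}.

\begin{lemma}\label{outer}
Consider a scheme of $T_0$ rounds without feedback, with inputs in $\mathbb F_q^{\,b}$ for a prime $q$, in which all $\bv_{m,t}$ are integer vectors. For independent uniform inputs, let $\bar s$ be their sum and $\bar\by$ the noiseless channel output. Then
\[
C\ge\frac{b\log q-H(\bar s\mid\bar\by)}{dT_0}-3 .
\]
\end{lemma}
\begin{proof}
Repeat the scheme many times. Device $m$ feeds it the word $Gu_m+c_m$, where the matrix $G$ and the shifts $c_m$ are independent and uniform over $\mathbb F_q$. Whatever the data, these words are independent, uniform, and independent of $G$. Their sum is $Gs+\sum_mc_m$, and the corresponding word for any $s'\ne s$ is uniform and independent of the channel output. Joint typicality decoding therefore achieves $I(\bar s;\by^{T_0})$ per repetition, and so does some fixed choice of $G$ and the shifts.

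Finally, $H(\bar s|\by^{T_0})\le H(\bar s|\bar\by)+H(\bar\by|\by^{T_0})$. The last term is at most $1.5\,nT_0$, since a standard Gaussian rounded to the nearest integer has entropy below $1.5$.
\end{proof}

\noindent 1) \underline{Two-round solution}: A device uses its first channel to reduce the amplitude it will need in the second round. The multiplier below is a good lattice point in the sense of Korobov; see \cite{Nied}.

\begin{lemma}\label{kor}
For every prime $q\ge3$ there is an integer $g$ with the following property. For every $u\in\mathbb F_q$ and real $\tau>0$, some integers $x_1,x_2$ satisfy
\[
gx_1+x_2\equiv u\pmod q,\qquad |x_1|\le\tau,\qquad |x_2|\le 12q(\log q)/\tau .
\]
\end{lemma}
\begin{proof}
For each $a\in[q-1]$, at most $q/(4a\log q)$ nonzero residues $g$ satisfy $a\|ag\|_q<q/(8\log q)$. These counts sum to at most $q/2$, so some nonzero $g$ has $a\|ag\|_q\ge q/(8\log q)$ for all $a\in[q-1]$.

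If $\tau<1$, take $x_1=0$. If $\tau\ge q$, take $x_2=0$. Otherwise Dirichlet's theorem gives coprime integers $1\le a\le\tau$ and $a'$ with $|ag/q-a'|<1/\tau$. The choice of $g$ forces $a\ge\tau/(8\log q)$. For $0\le x<a$, the point $xg/q$ lies within $1/a$ of $xa'/a$, and the latter points run through all multiples of $1/a$ modulo one. Hence some $x_1<a$ has $\|u-gx_1\|_q\le3q/(2a)$.
\end{proof}

Each device holds $n$ symbols of $\mathbb F_q$. It applies Lemma~\ref{kor} to each symbol with $\tau=\sqrt{\rho_m\xi_{m,1}}$ and delivers the values $x_1$ in round one. If $\rho_m\sqrt{\xi_{m,1}\xi_{m,2}}\ge12q\log q$, it delivers the values $x_2$ in round two. Otherwise it \emph{fails} and stays silent. Both transmissions obey \eqref{chan}. When no device fails, $g\bar\by_1+\bar\by_2\equiv\bar s\pmod q$.

Let $\rho_*=\min_k\rho_k/\sqrt k$ and $\ell_0=\log(3N\rho_1)$. We may assume $\rho_*\ge6\ell_0^3$, since otherwise \eqref{two} below is trivial. Choose a prime $q\in[\rho_*/(2\ell_0^3),\rho_*/\ell_0^3]$. Device $k$ fails only if $\xi_{k,1}\xi_{k,2}<144/(k\ell_0^4)$, and
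\[
\Pr(\xi_{k,1}\xi_{k,2}<\epsilon)\le\E\min\{1,\epsilon/\xi_{k,1}\}\le\epsilon\big(2+\log^+(1/\epsilon)\big).
\]
Summing over $k$, some device fails with probability $O(\ell_0^{-2})$. Fano's inequality gives $H(\bar s|\bar\by)=O(n)$, and Lemma~\ref{outer} yields
\begin{equation}
C\ge\log\rho_*-3\log\ell_0-O(1).\label{two}
\end{equation}

\noindent 2) \underline{Residual-spreading solution}: In a very large network, some devices will miss every round. We let each device spread what it missed over many later rounds, together with the finer digits of its data. This combines error accumulation \cite{Amiri}, causal compensation of erasures \cite{BOG}, and iterated truncation in rotated coordinates \cite{LV}.

We may assume $\rho_1>9$. Put $\gamma=\sqrt{\rho_1/2}$ and $\beta^2=\sqrt{\rho_1}/3$, so that $\beta>1$ and $2\beta^2<\gamma$. The scheme has $L$ passes of $K$ rounds each. For large $L$, choose a prime $q\in[\beta^L/(2N),\beta^L/N]$. Let $Q_1,\dots,Q_{L+1}$ be independent uniformly random orthogonal matrices of order $nK$, known to everyone.

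Device $m$ has input $u_m\in\{0,\dots,q-1\}^{nK}$ and starts from $\br_m^{1}=\sqrt\gamma\,Q_1u_m/q$. In pass $a$ it cuts $\br_m^a$ into $K$ blocks, one per round. It rounds each block toward zero and delivers the result if \eqref{chan} allows; otherwise it stays silent in that round. With $\bv_m^a\in\mathbb Z^{nK}$ denoting what was delivered, it sets
\begin{equation}
\br_m^{a+1}=\beta\,Q_{a+1}(\br_m^a-\bv_m^a).\label{rec}
\end{equation}

We claim that, as $K\to\infty$ with $N$ and $L$ fixed, $\|\br_m^a\|^2\le\gamma nK$ for all $m$ and $a$ with probability tending to one. This holds for $a=1$. Suppose it holds for $\br=\br_m^a$, whose blocks we call $\br_1,\dots,\br_K$. The direction of $\br$ is uniform. Writing it as a normalized Gaussian vector, the law of large numbers gives, in probability,
\[
\frac1K\sum_t\|\br_t\|^4\le n(n+2)\gamma^2+o(1)\le n^2\rho_1+o(1).
\]
Given $\br$, the blocks are skipped independently, each with probability at most $\|\br_t\|^2/(n\rho_1)$. The skipped energy thus has conditional mean at most $(1+o(1))nK$ and conditional variance at most $\sum_t\|\br_t\|^4$. Rounding contributes at most $nK$. By Chebyshev's inequality, $\|\br_m^{a+1}\|^2\le(2+o(1))\beta^2nK<\gamma nK$ with probability tending to one. Induction and a union bound prove the claim.

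Now sum \eqref{rec} over $m$ and unroll it. On the event of the claim, the integer vector $\sum_mu_m$ lies within distance $Nq\beta^{-L}\sqrt{nK}\le\sqrt{nK}$ of a point determined by $\bar\by$ and the rotations. By a volume comparison, such a ball contains at most $7^{nK}$ integer points. For some fixed rotations, therefore, $H(\bar s|\bar\by)\le nK(\log7+o(1))$. Applying Lemma~\ref{outer} and letting $K\to\infty$ and then $L\to\infty$,
\[
C\ge2\log\beta-3>\tfrac12\log\rho_1-4.1 .
\]
Together with \eqref{two}, this proves the lower bounds in Theorem~\ref{main}.

The relative error of one pass is at most about $1/\gamma+2\gamma/\rho_1$. The first term is the resolution allowed by the noise and the second is due to missed transmissions. They parallel the noise variance and transmission variance of \cite{AM24}. Balancing them produces the factor $\frac12$, and Theorem~\ref{main} shows that no protocol avoids this balance in a large network.

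\section{Comparison with Global CSI}
We now check that the loss is caused by the missing CSI. Let $C^{\rm gl}$ be the capacity when the PS and all devices know all current channels. The following scheme is in the spirit of \cite{JJ} and uses coding for memories with defects \cite{KT}.

\begin{proposition}\label{glob}
For every $N$ and $d$, $\ \log\rho_1-\log\log(3\rho_1)-O(1)\le C^{\rm gl}\le\log(1+\rho_1)$.
\end{proposition}
\begin{proof}
The upper bound is the cut-set bound for device $1$. For the lower bound we may take $\rho_1$ large. Let $p=1/\log\rho_1$ and choose a prime $q\in[\sqrt{p\rho_1}/2,\sqrt{p\rho_1}]$. Call device $m$ active in round $t$ if $\xi_{m,t}\ge p$. An active device can deliver any $n$ symbols of $\mathbb F_q$.

For each set of active devices, having probability $\pi$, label the first $\lfloor(1-p)\pi T_0\rfloor$ rounds in which that set occurs. All labels are used with probability tending to one as $T_0\to\infty$. Each device knows in advance the labels in which it is active, and there are at least $(1-2p)T_0$ of them for large $T_0$.

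Take a matrix over $\mathbb F_q$ with $\lfloor(1-3p)T_0\rfloor$ rows and one column per label, which has full row rank on the labels of each device. A random matrix has this property with high probability. For each of the $n$ coordinates, a device sends a preimage of its data that is supported on its own labels. The PS applies the matrix to obtain the sum. The proof of Lemma~\ref{outer} gives the rate $2(1-3p)\log q-3$.
\end{proof}

The table lists the degrees of freedom, that is, the limit of the rate divided by $\log\rho$, for $N=\rho^\nu$ devices of equal SNR and fixed $d$. The first row holds because the smallest instantaneous SNR is exponential with mean $\rho/N$.
\begin{center}
\begin{tabular}{lll}
\hline
Scheme & CSI & Degrees of freedom\\
\hline
Alignment to the weakest channel, with lattice codes & global & $\max\{1-\nu,\,0\}$\\
Best protocol (Theorem~\ref{main}) & local & $\max\{1-\nu/2,\,1/2\}$\\
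Best protocol (Proposition~\ref{glob}) & global & $1$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
We have determined, up to lower-order terms, the capacity of OTA aggregation with local CSI in the networks of Corollary~\ref{tight}. Unbiased aggregation is possible at a rate independent of the number of devices, and at high SNR a large network loses a factor of two relative to global CSI. The converses depend on the energy budget being enforced in every round.

Two gaps remain. For path-loss profiles outside Corollary~\ref{tight}, $\underline C$ and $\overline C$ may differ, although $\overline C\le2\underline C$ always holds. When $d$ grows polynomially with the SNR, our results place the degrees of freedom of a large homogeneous network between $1/2$ and $5/6$ without determining them.

\appendices
\section{Proof of the Upper Bound in Theorem~\ref{main}}\label{appA}
For $A\subseteq[N]$, let $\cO_A$ consist of the data and all channel coefficients of the devices outside $A$. Put $I_A=I(u_A;\by^T\mid\cO_A)$.

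\begin{proposition}\label{info}
For every protocol and every distribution of the data, some nonempty $A$ satisfies $I_A\le dT(\overline C+O(\Delta))$.
\end{proposition}
For independent uniform data, $s$ is uniform and independent of $\cO_A$. Fano's inequality then gives $I_A\ge(1-o(1))\log|\mathbb G|-\log2$, so the proposition implies the upper bound.

To prove it, fix $k$ attaining the minimum in $\overline C$ and set
\[
\rho=\rho_k,\qquad P=n\rho,\qquad j=\lfloor\min\{k/2,\rho\}\rfloor,\qquad\ell=1+\log^+j .
\]
If $j<n\ell^2$, then $\log\min\{k,\rho\}=O(\Delta)$, and $I_{\{1\}}\le dT\log(1+\rho)$ suffices. Assume $j\ge n\ell^2$. Independently of everything else, draw $i$ uniformly from $[j]$, then disjoint uniformly random $i$-subsets $A,B$ of $[2j]$, then $m$ uniformly from $A$. We will show
\begin{equation}
\E[I_A+I_{\{m\}}]\le dT\Big(\log\frac{\rho^2}{j}+O(\log(n\ell))\Big),\label{goal}
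\end{equation}
which proves the proposition.

\textit{Step 1: Reduction to one round.}
Let $\mathcal F_t$ consist of all data and of all channels and outputs before round $t$. Given $\mathcal F_t$, each $\bv_{l,t}$ is a fixed function of $h_{l,t}$, so these vectors are independent. For $l\notin A$, both this function and its value are determined by $(\cO_A,\by^{t-1})$. Write $\bv_A=\sum_{l\in A}\bv_{l,t}$. The chain rule and Gibbs' inequality give
\begin{equation}
I_A\le\sum_t\Big(\E[-\log\pi_A(\bv_A+\bz_t)]-\mathsf h(\bv_A+\bz_t\mid\mathcal F_t)\Big)\label{gibbs}
\end{equation}
for any densities $\pi_A$ built, in each round, from the functions and signals of the devices outside $A$. The same holds for $\{m\}$ with densities $\pi_m$, and there we drop the subtracted term, which is positive. We build both densities from the devices in $B$.

From now on we fix $t$ and $\mathcal F_t$ and omit the index $t$. The pairs $(\bv_l,\xi_l)$, $l\in[2j]$, are independent and satisfy $\|\bv_l\|^2\le P\xi_l$. Primes denote independent copies. Put
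\[
\Sigma_l=\E\,\bv_l\bv_l^{\mathsf T}\preceq P\mathbf I,\qquad\Sigma_B=\sum_{l\in B}\Sigma_l,\qquad M_B=P\mathbf I+\Sigma_B .
\]
We have $M_{B\cup\{m\}}\preceq2M_B$, and $m$ is a uniform element of $B\cup\{m\}$. Hence
\begin{equation}
\E\big[i\tr(M_B^{-1}\Sigma_m)\big]\le2\,\E\big[i\tr(M_{B\cup\{m\}}^{-1}\Sigma_m)\big]\le2n.\label{lev}
\end{equation}

Let $p=n\ell^2/j\le1$ and $\sigma^2=\ell Pp$. Note that $Pp\ge n$ and $\sigma^2\ge\max\{1,P/j\}$. Let $\kappa_B$ be the density of $\bv_B-\bv_B'+\sqrt2\sigma\bz$, and put $H_B=-\log\kappa_B(\mathbf 0)$. This is the R\'enyi entropy of order two of $\bv_B+\sigma\bz$, and it measures the noise that fading creates in the sum. Since mutual information decreases with the noise level,
\begin{equation}
H_B\le\mathsf h(\bv_B+\sigma\bz)\le\mathsf h(\bv_B+\bz)+n\log\sigma.\label{renyi}
\end{equation}
The Fourier transform of $\kappa_B$ is $e^{-\sigma^2\|\omega\|^2}\prod_{l\in B}\E\cos\langle\omega,\bv_l-\bv_l'\rangle$, and each factor lies in $[0,1]$. Thus $H_B$ increases with $B$, starting from $H_\emptyset=\frac n2\log(4\pi\sigma^2)$.

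\textit{Step 2: The information from the group.}
Let $\pi_A$ be the multivariate Cauchy density with center $\bv_B$ and scale matrix $M_B$. With $\bw=\bv_A-\bv_B+\bz$,
\[
-\log\pi_A(\bv_A+\bz)\le\tfrac12\log\det M_B+\tfrac{n+1}2\log(1+\bw^{\mathsf T}M_B^{-1}\bw)+O(n).
\]
Let $\lambda=\tr(M_B^{-1}M_{A\cup B})$. Then $1+\bw^{\mathsf T}M_B^{-1}\bw\le\lambda(1+\bw^{\mathsf T}M_{A\cup B}^{-1}\bw)$, and $\E\lambda\le3n$ by \eqref{lev}. Given $A\cup B$, the split into $A$ and $B$ is a balanced random sign vector, whose covariance is at most $2\mathbf I$. So $\E[\bw\bw^{\mathsf T}\mid A\cup B]\preceq2M_{A\cup B}$. Jensen's inequality, \eqref{renyi} and $\E H_A=\E H_B$ now give
\begin{equation}
\E\big[-\log\pi_A(\bv_A+\bz)-\mathsf h(\bv_A+\bz)\big]\le\E\big[\tfrac12\log\det M_B-H_B\big]+n\log\sigma+O(n\log n).\label{group}
\end{equation}
The remaining steps bound the information from device $m$ by the same expectation with the opposite sign.

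\textit{Step 3: Deep fades confine a typical signal.}
Put $\psi(\bx)=1-\kappa_B(\bx)/\kappa_B(\mathbf 0)$. By Fourier inversion, $\psi(\bx)$ is an average of $1-\cos\langle\omega,\bx\rangle$ over $\omega$. Therefore $\psi\ge0$ and $\psi(\bx+\bx')\le2\psi(\bx)+2\psi(\bx')$. Also, $\kappa_B$ is a symmetric mixture of Gaussians of variance $2\sigma^2$. This gives $\kappa_B(\bx)\ge\kappa_B(\mathbf 0)e^{-\|\bx\|^2/(4\sigma^2)}$, so $\psi(\bx)\le\|\bx\|^2/(4\sigma^2)$.

Since $\kappa_{B\cup\{m\}}(\mathbf 0)=\E\,\kappa_B(\bv_m-\bv_m')$ for fixed $B$ and $m$,
\[
\E\,\psi(\bv_m-\bv_m')\le\E[H_{B\cup\{m\}}-H_B]\le\frac n{2j}\log\frac{2\pi e(\sigma^2+(j+1)\rho)}{4\pi\sigma^2}=O\Big(\frac{n\ell}j\Big).
\]
Here the average over $i$ telescopes, and we used \eqref{renyi} with the Gaussian entropy bound. The event $\xi_m'\le p$ has probability at least $p/2$ and forces $\|\bv_m'\|^2\le Pp$. Conditioning on it and writing $\bv_m+\bz=(\bv_m-\bv_m')+(\bv_m'+\bz)$, we get
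\[
\E\,\psi(\bv_m+\bz)\le\frac4p\,\E\,\psi(\bv_m-\bv_m')+\frac{Pp+n}{2\sigma^2}=O(1/\ell).
\]
By Markov's inequality,
\begin{equation}
\Pr\big(\kappa_B(\bv_m+\bz)<\tfrac12e^{-H_B}\big)=O(1/\ell).\label{period}
\end{equation}

\textit{Step 4: Shallow fades spread the sum.}
Fix $B$, and let $\Gamma=M_B/i$ and $Z_B=\int\kappa_B(\bx)e^{-\bx^{\mathsf T}\Gamma^{-1}\bx/2}d\bx$. We claim that
\begin{equation}
\log Z_B\le-\tfrac12\log\det(M_B/P)+O(n\log(n\ell)).\label{anti}
\end{equation}
Let $\mu$ be the sum, over $l\in B$, of the laws of $\bv_l-\bv_l'$. With $\omega\sim\mathcal N(\mathbf 0,\Gamma^{-1})$, the Fourier transform of $\kappa_B$ and the inequality $x\le e^{x-1}$ give
\begin{equation}
Z_B\le\E_\omega\exp\Big(-\int(1-\cos\langle\omega,\delta\rangle)\,\mu(d\delta)\Big).\label{esseen}
\end{equation}

Consider a unit vector $\be$ with $V:=\be^{\mathsf T}\Sigma_B\be\ge P$, and put $a_l=\langle\be,\bv_l\rangle$, so that $\sum_{l\in B}\E a_l^2=V$. The events $a_l^2<V/(4i)$ contribute at most $V/4$ to this sum. The events $\xi_l>4\ell$ contribute at most $jP(4\ell+1)e^{-4\ell}\le V/4$. So the events $V/(4i)\le a_l^2\le4\ell P$ contribute at least $V/2$.

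Given such a value $a_l$, the event $\xi_l'\le a_l^2/(4P)$ has probability at least $a_l^2/(8\ell P)$. It forces $\|\bv_l'\|\le|a_l|/2$, hence $\langle\be,\bv_l-\bv_l'\rangle^2\ge V/(16i)$. Since $\be^{\mathsf T}\Gamma\be\le2V/i$, we obtain
\begin{equation}
\mu(D_\be)\ge\frac V{16\ell P},\qquad D_\be:=\big\{\delta:\langle\be,\delta\rangle^2\ge\be^{\mathsf T}\Gamma\be/32\big\}.\label{mass}
\end{equation}

Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $\Sigma_B$ that are at least $P$. Draw $\delta_1,\dots,\delta_r$ in turn as follows. Choose a unit vector $\be_a$ in the span of the top $a$ eigenvectors that is orthogonal to $\delta_1,\dots,\delta_{a-1}$. Then draw $\delta_a$ from $\mu$ restricted to $D_{\be_a}$ and normalized.

By \eqref{mass}, the law of $\delta_a$ is at most $(16\ell P/\lambda_a)\mu$. With $w_a=\lambda_a/(16n\ell P)$, it follows that $\mu\ge\sum_aw_a\,{\rm Law}(\delta_a)$. Applying Jensen's inequality in \eqref{esseen},
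\[
Z_B\le\E_{\delta_1,\dots,\delta_r}\E_\omega\prod_{a=1}^r\exp\big(-w_a(1-\cos\langle\omega,\delta_a\rangle)\big).
\]
Fix the $\delta_a$. Given $\langle\omega,\delta_1\rangle,\dots,\langle\omega,\delta_{a-1}\rangle$, the variable $\langle\omega,\delta_a\rangle$ is Gaussian. Its variance is the minimum of $\bx^{\mathsf T}\Gamma^{-1}\bx$ over $\bx\in\delta_a+{\rm span}(\delta_1,\dots,\delta_{a-1})$. By the Cauchy--Schwarz inequality, this is at least $\langle\be_a,\delta_a\rangle^2/(\be_a^{\mathsf T}\Gamma\be_a)\ge1/32$. Its density modulo $2\pi$ is therefore $O(1)$, and the $a$-th factor has conditional mean $O(w_a^{-1/2})$. Since $\det(M_B/P)\le2^n\prod_{a\le r}(\lambda_a/P)$, the claim \eqref{anti} follows.

\textit{Step 5: The information from one device.}
Let $\pi_m$ be the equal mixture of the density $\kappa_B(\bx)e^{-\bx^{\mathsf T}\Gamma^{-1}\bx/2}/Z_B$ and the density of $\mathcal N(\mathbf 0,\Gamma)$. Put $\bx=\bv_m+\bz$ and $G_B=H_B-\frac12\log\det(M_B/P)$. By \eqref{lev} and $i\le\rho$, we have $\E\,\bx^{\mathsf T}\Gamma^{-1}\bx\le2n+1$. Outside the event in \eqref{period}, the first component and \eqref{anti} give
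\[
-\log\pi_m(\bx)\le\tfrac12\bx^{\mathsf T}\Gamma^{-1}\bx+G_B+O(n\log(n\ell)).
\]
On that event we use the second component. From $M_B\preceq(i+1)P\mathbf I$ and $H_B\ge\frac n2\log(4\pi P/j)$,
\[
\tfrac12\log\det(2\pi\Gamma)\le\tfrac n2\log(4\pi P)\le G_B+n\log(j+1).
\]
The extra cost is $O(n\ell)$ and is paid with probability $O(1/\ell)$. Hence
\begin{equation}
\E[-\log\pi_m(\bv_m+\bz)]\le\E\big[H_B-\tfrac12\log\det M_B\big]+\tfrac n2\log P+O(n\log(n\ell)).\label{single}
\end{equation}

When \eqref{group} and \eqref{single} are added, the expectations on the right cancel. What remains is $\frac n2\log(P\sigma^2)+O(n\log(n\ell))$, where $P\sigma^2=n^3\ell^3\rho^2/j$. This holds for every $t$ and every value of $\mathcal F_t$. Substituting in \eqref{gibbs} gives \eqref{goal}.\hfill$\square$

\section{Proof of Corollary~\ref{FL}}\label{appB}
Take $A$ from Proposition~\ref{info}. Since $N\bw^*=\sum_m\boldsymbol\theta_m$ and each $\boldsymbol\theta_m$ has differential entropy zero, $\mathsf h(N\bw^*\mid\cO_A)\ge0$. The Gaussian entropy bound gives
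\[
I_A\ge I(\bw^*;\by^T\mid\cO_A)\ge-\frac d2\log\frac{2\pi eN^2\,\E\|\bw_T-\bw^*\|^2}d,
\]
which is the lower bound.

For the second statement, use the residual-spreading solution. Each device sends the leading digits of its coordinates in base $\lfloor q/N\rfloor$, so the digit sums do not wrap modulo $q$. The random code in Lemma~\ref{outer} has the same error probability for all data. The loss of rate vanishes as $L\to\infty$, because then $q\to\infty$ with $N$ fixed.\hfill$\square$

\section{Proof of Theorem~\ref{robust}}\label{appC}
In this appendix all entropies and mutual informations are divided by $d$. Let $[\bx]_\theta$ be the point of $\theta\mathbb Z^n$ nearest to $\bx$. We repeatedly use the following consequence of the Gaussian entropy bound.
\begin{quote}
(Q) If $r$ vectors in $\mathbb R^n$ can be estimated from side information with total mean squared error $rnD\theta^2$, then their quantizations $[\cdot]_\theta$ have conditional entropy at most $r\log(1+D)+O(r)$.
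\end{quote}

Consider a protocol of rate $R$ with large $T$ and small error probability. Let $\rho=\rho_k$ and $L=\log(16\rho)$. The cut-set bound gives $R\le\log\rho+O(1)$, which suffices unless $\min\{k/2,\rho\}\ge16L^2$. In that case let $j\ge4L^2$ be the largest power of four not exceeding $\min\{k/2,\rho\}$.

\textit{Step 1: The entropy left after the sum is known.}
Split $[2j]$ uniformly into halves $J$ and $J'$. Balanced random signs give $\E\|\bv_J-\bv_{J'}\|^2\le4jn\rho$ in every round. Let $h_t$ denote the channels of $J$ in round $t$, and let $\cH_t$ consist of $\cO_J$ and of all outputs and channels before round $t$. The signals of the devices outside $J$ are determined by $\cH_t$. By Jensen's inequality we can therefore fix $J$ with
\[
I(u_J;\cH_{T+1})\le T\log(1+4j\rho).
\]
Let $E_t(\theta)=H([\bv_J]_\theta\mid s,\cH_t,h_t)$, where $\bv_J$ is the sum in round $t$, and let $E(\theta)$ be its average over $t$. We have
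\[
I(u_J;\cH_{T+1})=I(s;\cH_{T+1}\mid\cO_J)+\sum_tI(u_J;\by_t\mid s,\cH_t,h_t).
\]
Fano's inequality applies to the first term. By (Q), the $t$-th summand is at least $E_t(1)-O(1)$. Thus
\begin{equation}
R+E(1)\le\log(j\rho)+O(1).\label{budget}
\end{equation}

\textit{Step 2: Individual signals remain unpredictable.}
Fix $m\in J$ and $B\subseteq J\setminus\{m\}$, and put $V_t=[\bv_{m,t}]_1$. We use a dependence balance argument \cite{HW}. Starting from $\cO_J$, reveal $h_t$, $V_t$ and $\by_t$ in this order for $t=1,\dots,T$, and track the conditional mutual information between $u_m$ and $u_{J\setminus\{m\}}$. It starts at zero, and revealing $h_t$ or $V_t$ does not increase it. Revealing $\by_t$ increases it by at most the information that $\by_t$ gives about $u_m$ when the other data and $V_t$ are known. This is at most $\log(5/4)$.

Together with Fano's inequality, this shows that $H(u_m\mid V^T,\cH_{T+1})=O(T)$. Since
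\[
H(u_m\mid s,u_B,\cH_{T+1})\le H(V^T\mid s,u_B,\cH_{T+1})+H(u_m\mid V^T,\cH_{T+1}),
\]
we obtain
\begin{equation}
\frac1T\sum_tH(V_t\mid s,\cH_t,h_{m,t},u_B)\ge R-\frac1TI(u_m;s,\cH_{T+1}\mid u_B)-O(1).\label{indiv}
\end{equation}
By independence of the data, the subtracted information terms have sum over $m\in J\setminus B$ at most $I(u_J;s,\cH_{T+1})/T=O(L)$.

\textit{Step 3: Exchanging channels.}
Let $j=rg$, where $r$ is a power of two and $r,g\ge L$. Put $\theta^2=r\rho/g\ge1$ and $\Theta^2=r\rho$. We claim that
\begin{equation}
E(\theta)-E(\Theta)\ge R-\log(\rho/g)-O(1).\label{layer}
\end{equation}
Split $J$ into $r$ groups of size $g$ and fix a round $t$. In group $a$, let $m_a'$ be the device with the smallest $\xi$, and let $m_a$ be a uniformly chosen other device. The entropies below are conditioned on $s$, $\cH_t$, $h_t$ and these choices.

For $\epsilon\in\{\pm1\}^r$, exchange the normalized channels $h/\sqrt\Lambda$ of $m_a$ and $m_a'$ in every group with $\epsilon_a=-1$. Let $\bv^\epsilon$ be the value that $\bv_J$ would then take. The exchanged channels have the same law as the true ones, so $H([\bv^\epsilon]_\theta)=E_t(\theta)$, and likewise for $\Theta$. Each device reacts only to its own current channel. Hence, with tildes marking signals after an exchange and with $\mathbf c$ not depending on $\epsilon$,
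\[
\bv^\epsilon=\mathbf c+\sum_a\epsilon_a\bw_a,\qquad 2\bw_a=\bv_{m_a}+\bv_{m_a'}-\tilde\bv_{m_a}-\tilde\bv_{m_a'} .
\]
By \eqref{chan}, $\E\|\tilde\bv_{m_a}\|^2\le n\rho/g$ and $\E\|\bw_a\|^2=O(n\rho)$. By (Q), $H([\mathbf c]_1)=O(L)=O(r)$.

Let $\epsilon$ run over the rows of a Hadamard matrix of order $r$. Then $\sum_\epsilon\E\|\bv^\epsilon-\mathbf c\|^2=O(rn\Theta^2)$, so the vectors $[\bv^\epsilon]_\Theta$ have joint entropy $O(r)$ given $[\mathbf c]_1$. Also $H([\bv^\epsilon]_\theta\mid[\bv^\epsilon]_\Theta)\le E_t(\theta)-E_t(\Theta)+O(1)$. Consequently $W=([\mathbf c]_1,([\bv^\epsilon]_\theta)_\epsilon)$ satisfies
\[
H(W)\le r\big(E_t(\theta)-E_t(\Theta)+O(1)\big).
\]
Inverting the Hadamard matrix recovers the $\bw_a$ from $W$ with total squared error at most $n\theta^2$. If the data of the $m_a'$ are also given, we can therefore estimate the $\bv_{m_a}$ with total mean squared error $O(rn\rho/g)$. Let $B_a$ be the set of the $2r-1$ chosen devices other than $m_a$. By (Q) and the chain rule,
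\[
\frac1r\sum_aH([\bv_{m_a}]_1\mid u_{B_a})\le E_t(\theta)-E_t(\Theta)+\log(\rho/g)+O(1).
\]

It remains to compare the left side with \eqref{indiv}. The true law of a normalized channel is a mixture, with weights $1-1/g$ and $1/g$, of the laws seen by $m_a$ and by $m_a'$. Replacing the channel of $m_a$ by one with the true law thus raises its entropy term by at most $O(L/g)=O(1)$. The identities of the chosen devices have the same law in every round and are independent of the data and of $\cH_t$. Given $B_a$, the device $m_a$ is uniform among $g-1$ candidates. Averaging over $t$ and using \eqref{indiv}, the left side is at least $R-O(L/g)-O(1)$. This proves \eqref{layer}.

\textit{Step 4: Two scales.}
Apply \eqref{layer} first with $r=r_0$, a power of two in $[L,2L)$, and then with $r=g=\sqrt j$. By (Q), $E(1)\ge E(\theta)-O(1)$ for $\theta\ge1$, and $E(\sqrt{r_0\rho})\ge E(\sqrt\rho)-\log r_0-O(1)$. Since $E\ge0$,
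\[
E(1)\ge\Big(R-\log\frac\rho j\Big)+\Big(R-\log\frac\rho{\sqrt j}\Big)-O(\log L).
\]
With \eqref{budget}, this gives $3R\le3\log\rho-\frac12\log j+O(\log L)$, which is the theorem.\hfill$\square$

\end{document}
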